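# HOW FAR THE CONVERGENCE FACTOR OF SECANT-LIKE METHODS FOR NON-DIFFERENTIABLE OPERATORS CAN BE IMPROVED IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under affine invariant ω-conditions with constant majorants, the analysis of Argyros and Ren gives a linear convergence factor $\kappa$ for the secant-like methods. We prove that, in an infinite-dimensional Hilbert space, no deterministic method using operator values and divided differences has a worst-case factor per evaluation below $\kappa/(1+\kappa)$. Under the centered condition alone, with constant $q<1$, we find the optimal factor for methods using $n$ values and $o(n)$ divided differences. It is the elliptic modulus with nome $(1-\sqrt{1-q^2})/(1+\sqrt{1-q^2})$, and a method with one divided difference attains it. If the number of divided differences is unrestricted, we enclose the optimal factor between two bounds that differ by $O(q^5)$. Numerical comparisons are included.

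2020 *Mathematics Subject Classification.* 65J15, 47J25, 65Y20.

*Key words and phrases.* Non-differentiable operator equation, secant-like method, centered ω-condition, lower bound, optimal convergence factor.

## 1. Introduction

We study how fast one can approximate a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open convex subset $\Omega$ of a real Banach space $X$ into a Banach space $Y$ and need not be differentiable. Derivatives are then replaced by divided differences, that is, by bounded linear operators $[x,y;F]$, given for $x\ne y$, such that

$$[x,y;F](x-y)=F(x)-F(y). \tag{1.2}$$

The secant-like methods of Hernández and Rubio [5] are

$$\begin{cases}x_{-1},x_0\text{ given},\quad \lambda\in[0,1),\\ y_n=\lambda x_n+(1-\lambda)x_{n-1},\\ x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n),\quad n\ge0.\end{cases} \tag{1.3}$$

Ref. [6] proved their local convergence for non-differentiable $F$ by means of an auxiliary point $\widehat x$. Argyros and Ren [1] enlarged the ball of convergence using the following conditions, in which $\omega_0,\overline\omega$ are continuous and non-decreasing:

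(C1) $F(x^\star)=0$, and $L=[x^\star,\widehat x;F]$ is invertible for some $\widehat x\in\Omega$ with $\|\widehat x-x^\star\|=\delta>0$;

(C2) $\|L^{-1}[x,y;F]-I\|\le\omega_0(\|x-x^\star\|,\|y-\widehat x\|)$ on $\Omega$;

(C3) $\|L^{-1}([x,y;F]-[u,v;F])\|\le\overline\omega(\|x-u\|,\|y-v\|)$ on a ball about $x^\star$.

As the ball shrinks, the convergence factor in [1, (2.8)] tends to $\overline\omega(0,0)/(1-\omega_0(0,\delta))$. This limit measures the effect of non-differentiability. To isolate it, we take $\Omega=X$ and constant majorants $\omega_0\equiv\varepsilon_0\in(0,1)$, $\overline\omega\equiv\varepsilon$, valid on all of $X$. The estimate of [1] becomes

$$\|x_{n+1}-x^\star\|\le\kappa\|x_n-x^\star\|,\qquad \kappa=\frac{\varepsilon}{1-\varepsilon_0}. \tag{1.4}$$

Since (C3) implies (C2) with constant $\varepsilon$, and (C2) implies (C3) with constant $2\varepsilon_0$, we always assume $\varepsilon_0\le\varepsilon\le2\varepsilon_0$. The case $\varepsilon=2\varepsilon_0$ means that only the centered condition (C2) is imposed.

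Other divided difference methods for non-differentiable operators have been analyzed since, see [7]. Superlinear convergence is known for suitable methods under further structure, such as semismoothness or piecewise smoothness [3, 12]. We ask what *any* method can guarantee from (C1)–(C3) alone. For $0<q<1$, put

$$\rho(q)=4\sqrt\tau\left(\frac{\sum_{j\ge0}\tau^{j(j+1)}}{1+2\sum_{j\ge1}\tau^{j^2}}\right)^2,\qquad \tau=\frac{1-\sqrt{1-q^2}}{1+\sqrt{1-q^2}}, \tag{1.5}$$

$$\sigma(q)=\frac{q\,(1+\sqrt{1-q^2+q^4})}{q^2+\sqrt{1-q^2+q^4}}. \tag{1.6}$$

Thus $\rho(q)$ is the elliptic modulus with nome $\tau$. For deterministic methods in an infinite-dimensional Hilbert space, we prove the following about the worst-case factor per evaluation of $F$.

1. No method has a factor below $\sigma(\kappa/(2+\kappa))\ge\kappa/(1+\kappa)$, even if divided differences between evaluated points are free. So the factor in (1.4) is optimal to first order as $\kappa\to0$.
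2. Under the centered condition alone, with $\varepsilon_0=q$, the optimal factor for methods using $n$ values and $o(n)$ divided differences is exactly $\rho(q)$. It is less than one for all $q<1$, whereas (1.4) is a contraction only for $q<1/3$.
3. In the same class, with any number of divided differences, the optimal factor lies between $\sigma(q)$ and $\rho(q)$. Both equal $2q-\frac32q^3+O(q^5)$.

The factor $\rho(q)$ is attained by the method

$$\begin{cases}B=[x_{-1},x_0;F],\qquad t_k=x_k-B^{-1}F(x_k),\\ x_n=x_0+\sum_{j=1}^n c_j(t_{n-j}-x_0),\quad n\ge1,\end{cases} \tag{1.7}$$

whose weights $c_j$ depend only on $q$.

The closest earlier lower bounds are those of Nemirovsky [9, 10] for linear equations; see [13] for contractions. We use his technique of rotating an operator while keeping earlier answers unchanged. In those works a query returns a vector. Here it may return a whole operator, and (C2) refers to an operator $L$ that the method does not know. Deriving weights from a conformal map is classical for linear systems [11] and differentiable nonlinear systems [4]. For non-differentiable $F$ we combine it with the exponentially weighted small gain argument of control theory [16]; see [8] for related methods in optimization. To our knowledge, the factors (1.5) and (1.6) have not appeared in this problem before.

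Section 2 gives the convergence analysis of method (1.7), and Section 3 the lower bounds. Section 4 compares the results numerically with [1].

## 2. Local convergence analysis of method (1.7)

From now on $X$ is a real Hilbert space, and $B(x,r)$ denotes an open ball. Fix $q\in(0,1)$. Let $g$ be the conformal map of the unit disc onto the ellipse

$$\{w\in\mathbb C:\ |w|+|1-w|<1/q\} \tag{2.1}$$

with $g(0)=0$ and $g'(0)>0$. By symmetry, its Taylor coefficients are real. It is holomorphic near the closed disc, because the ellipse has an analytic boundary.

**Lemma 2.1.** *We have $g^{-1}(1)=\rho(q)$. In particular, $0<\rho(q)<1$.*

*Proof.* The ellipse has foci $0,1$ and eccentricity $q$. Let $k$ be the elliptic modulus with nome $\tau^2$, and $\mathbf K$ its complete elliptic integral. By Schwarz's formula [14],

$$w\mapsto\sqrt k\,\operatorname{sn}\Big(\frac{2\mathbf K}{\pi}\arcsin(2w-1),\,k\Big)$$

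maps (2.1) conformally onto the unit disc. It sends the foci to $\mp\sqrt k$. Moving $-\sqrt k$ to $0$ by a real Möbius map gives $g^{-1}(1)=2\sqrt k/(1+k)$. By Landen's transformation [15, Chapters 21–22], this is the modulus with nome $\tau$, which is (1.5). □

Write $\rho=\rho(q)$. Define the weights of (1.7) and two constants by

$$G(\zeta)=g(\rho\zeta)=\sum_{j\ge1}c_j\zeta^j,\qquad C=\frac{(1+q)^2\rho}{q(1-q)\sqrt{1-\rho^2}},\qquad M=C\sup_{n\ge0}\sqrt{2n+1}\,\rho^n .$$

**Theorem 2.2.** *Suppose that (C1) and (C2) hold, $B(x^\star,r)\subseteq\Omega$, and $\omega_0(r,\delta+r)\le q<1$. Let $x_{-1}\in B(x^\star,r)$ and $x_0\in B(x^\star,r/M)$ be distinct. Then the sequence (1.7) is well defined, remains in $B(x^\star,r)$, and satisfies*

$$\|x_n-x^\star\|\le C\sqrt{2n+1}\,\rho^n\|x_0-x^\star\|. \tag{2.2}$$

*Proof.* On the disc $|\zeta|\le1/\rho$ we have $q|G|\le1-q|1-G|$. Since $|G|$ and $|1-G|$ differ by at most one,

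$$q|G|\le\frac{1+q}2,\qquad q|1-G|\le\frac{1+q}2. \tag{2.3}$$

As $G(1)=1$, the Schwarz lemma gives $\rho\ge2q/(1+q)$. Hence $M\ge C\ge1$, and the assertions hold for $n=0$. By (C2), the operator $E=I-L^{-1}B$ has norm at most $q$, so $B$ is invertible.

Suppose that $x_0,\dots,x_{n-1}\in B(x^\star,r)$. Then $x_n$ is defined. Put $e_k=x_k-x^\star$ and, for $k<n$, $h_k=e_k-L^{-1}F(x_k)$. From (1.2), (C2) and (1.7),

$$\|h_k\|\le q\|e_k\|,\qquad (I-E)(t_k-x^\star)=h_k-Ee_k. \tag{2.4}$$

In the complexification of $X$, let $e(\zeta)=\sum_{k\le n}e_k\zeta^k$ and $h(\zeta)=\sum_{k<n}h_k\zeta^k$. Modulo $\zeta^{n+1}$, method (1.7) reads

$$e\equiv G\sum_{k<n}(t_k-x^\star)\zeta^k+\frac{1-G}{1-\zeta}\,e_0 .$$

We apply $I-E$ and use (2.4) and $G(0)=0$. This gives

$$e\equiv GTh+\frac{1-G}{1-\zeta}\,T(I-E)e_0,\qquad T=\big(I-(1-G)E\big)^{-1}. \tag{2.5}$$

By (2.3) and $G(1)=1$, the right side is holomorphic for $|\zeta|\le1/\rho$. On that disc,

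$$\|T\|\le\frac2{1-q},\qquad \|GT\|\le\frac{|G|}{1-q|1-G|}\le\frac1q .$$

Let $S_n^2=\sum_{k\le n}\rho^{-2k}\|e_k\|^2$. The mean of $|1-\zeta|^{-2}$ on the circle $|\zeta|=1/\rho$ is $\rho^2/(1-\rho^2)$. Parseval's identity on this circle, applied to (2.5), yields

$$S_n\le\frac1q\Big(\sum_{k<n}\rho^{-2k}\|h_k\|^2\Big)^{1/2}+C\|e_0\|\le S_{n-1}+C\|e_0\|.$$

The same inequality holds for smaller indices, so $S_{n-1}\le nC\|e_0\|$. Therefore

$$\rho^{-2n}\|e_n\|^2=S_n^2-S_{n-1}^2\le(2n+1)C^2\|e_0\|^2 .$$

This is (2.2). It gives $\|e_n\|\le M\|e_0\|<r$, which completes the induction. □

**Remark 2.3.** Theorem 2.2 provides a ball of convergence whenever $\omega_0(0,\delta)<1$, without (C3). The estimate of [1] is a contraction only if $\omega_0(0,\delta)+\overline\omega(0,0)<1$. On the other hand, [1] applies in Banach spaces, and method (1.7) needs the number $q$ and stores all the points $t_k$.

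## 3. Lower bounds for arbitrary methods

Fix $\delta,R>0$ and let $\Omega=Y=X$. Let $\mathcal F$ be the class of operators, each with a divided difference, that satisfy $\|x^\star\|\le R$ and (C1)–(C3) on $X$ with the constant majorants $\varepsilon_0,\varepsilon$.

An *$(n,m)$-method* makes queries of two kinds, in any order:

- at most $n$ times it chooses a point $x$, called a *node*, and receives $F(x)$;
- at most $m$ times it chooses two distinct earlier nodes $x,y$ and receives the operator $[x,y;F]$.

It then outputs a point $\bar x$. Each choice is an arbitrary deterministic function of the earlier answers and of $\varepsilon_0,\varepsilon,\delta,R$. Taking $m=n^2$ leaves the divided differences unrestricted. We put

$$\operatorname{err}(n,m)=\inf_{(n,m)\text{-methods}}\ \sup_{F\in\mathcal F}\|\bar x-x^\star\| .$$

Our examples are built from functions on the unit circle $\mathbb T$. Two continuous functions $a,b$ on $\mathbb T$ with real Fourier coefficients form a *$q$-pair with zero $\varrho\in(0,1)$* if:

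(P1) $|a|=|b|=q$ on $\mathbb T$;

(P2) for $z=(1-a)/(1-b)$, the function $\xi z(\xi)$ extends holomorphically to a neighborhood of the closed unit disc and vanishes at $\varrho$.

The pair is *strong* if $\xi a(\xi)/b(\xi)$ also extends holomorphically to such a neighborhood.

**Lemma 3.1.** *For each $q\in(0,1)$ there is a $q$-pair with zero $\rho(q)$, and a strong $q$-pair with zero $\sigma(q)$.*

*Proof.* For the first pair take $a=q|g|/g$ and $b=q|1-g|/(1-g)$. On $\mathbb T$,

$$g(1-a)+(1-g)(1-b)=1-q(|g|+|1-g|)=0 .$$

Hence $z=1-1/g$, and (P2) follows from Lemma 2.1.

For the second pair write $q=\tanh\mu$. Define $\nu>0$ by $\sinh2\nu=\frac12\sinh2\mu$, and let $t=\tanh\nu$. With $w=(\xi-t)/(1-t\xi)$, put

$$b=q\,\frac{1-qw}{q-w},\qquad a=b\,\frac{(t-w)(1+tw)}{(t+w)(1-tw)} .$$

Then (P1) holds, and direct calculation gives

$$z=\frac{t(1-q^2)(1-w^2)+(1-t^2)\big((1+q^2)w-2q\big)}{(1-q^2)(t+w)(1-tw)} .$$

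In the closed disc, the only singularity of $z$ or $a/b$ is a simple pole at $w=-t$, that is, at $\xi=0$. At $w=\tanh(\mu+\nu)$, the numerator of $z$ divided by $(1-t^2)(1-q^2)(1-w^2)$ equals

$$\tfrac12\sinh2\nu+\cosh(\nu+\mu)\sinh(\nu-\mu)=\sinh2\nu-\tfrac12\sinh2\mu=0 .$$

This point is $\xi=\tanh(\mu+2\nu)$. It equals $\sigma(q)$, because $\tanh2\nu=q/\sqrt{1-q^2+q^4}$. □

We first construct answers that are consistent with an affine operator.

**Lemma 3.2.** *Let a $q$-pair with zero $\varrho$ and an $(n,m)$-method be given, and let $\dim X\ge2n+m+3$. The queries can be answered so that there exist a finite-dimensional subspace $V\ne X$ containing the nodes and $\bar x$, a linear map $K:V\to V$, and an affine map $F:V\to V$ with the following properties.*

(i) *$\|K-I\|\le q$, the map $I-KF$ is $q$-Lipschitz, and the zero $x^\star$ of $F$ satisfies $\|x^\star\|\le R$.*

(ii) *The value returned at each node $x$ is $F(x)$.*

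(iii) *The operator $D$ returned for nodes $x,y$ depends only on the line through them. It satisfies $D(x-y)=F(x)-F(y)$, $DV\subseteq V$, $D=I$ on $V^\perp$, and $\|KD-I\|\le q$ on $V$.*

(iv) *$\|\bar x-x^\star\|\ge\frac{1-q}{1+q}\,(q(1-q))^m\varrho^nR$. If the pair is strong, then $\|\bar x-x^\star\|\ge\varrho^nR$.*

*Proof.* Let $\mathcal H$ be the real Hilbert space of functions in $L^2(\mathbb T)$ with real Fourier coefficients, with orthonormal basis $\{\xi^k\}_{k\in\mathbb Z}$. For $j\ge0$, let $\mathcal H_j$ be the closed span of $\{\xi^k:k\ge-j\}$. Put

$$s=\frac{\sqrt{1-\varrho^2}}{\xi-\varrho}=\sqrt{1-\varrho^2}\,\sum_{k\ge1}\varrho^{k-1}\xi^{-k}.$$

This expansion and (P2) give

$$\|s\|=1,\qquad \operatorname{dist}(s,\mathcal H_j)=\varrho^j,\qquad z\mathcal H_j\subseteq\mathcal H_{j+1},\qquad zs\in\mathcal H_1. \tag{3.1}$$

Let $\alpha_0=R$ if the pair is strong, and $\alpha_0=R(1-q)/(1+q)$ otherwise.

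*The state.* We work in $\mathcal X=X\oplus\ell^2$. Between queries we maintain a number $\alpha>0$ and the following objects.

(S1) A closed subspace $Z$ of infinite codimension, a linear map $K:Z\to Z$ and an affine map $F:Z\to Z$. The operator $(I-K)/q$ is orthogonal. The map $H=I-KF$ is $q$-Lipschitz, and $\|H(0)\|\le(1+q)\alpha_0$. The fixed point of $H$, which is the zero of $F$, is denoted by $x^\star$.

(S2) Closed infinite-dimensional subspaces $N_0\subseteq N_1\subseteq\cdots\subseteq Z$ with $F(N_j)\subseteq N_{j+1}$ and $\operatorname{dist}(x^\star,N_j)\ge\alpha\varrho^j$.

(S3) A finite-dimensional subspace $V\subseteq X\cap N_0$ containing all nodes and returned values. The answers given so far satisfy (ii) and (iii), where $D$ is extended to $\mathcal X$ by the identity and $\|KD-I\|\le q$ holds on $Z$.

Initially $Z$ is a copy of $\mathcal H$, and

$$Kf=(1-b)f,\qquad F(f)=z(f-\alpha_0s),\qquad N_j=\mathcal H_j,\qquad V=\{0\},\qquad\alpha=\alpha_0 .$$

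Here $H(f)=af+\alpha_0(1-a)s$, so (S1)–(S3) follow from (P1) and (3.1).

*Rotations.* Let $U$ be an orthogonal operator on $\mathcal X$ that fixes $V$ pointwise. Replace $Z,N_j,K,F$ by $UZ,UN_j,UKU^{-1},UFU^{-1}$. This preserves (S1)–(S3), because $U$ fixes the earlier nodes and values and commutes with every earlier $D$.

Since $V\ne N_0$, a rotation can make $N_0$ contain any prescribed point. As long as $V\ne X$, a rotation can move any one vector of $Z$ into $X$. We shall adjoin at most $2n+m+2$ vectors to $V$, so $V\ne X$ throughout.

*A value query at $x$.* Rotate so that $x\in N_0$, and adjoin $x$ to $V$. Rotate again so that $F(x)\in X$, return this vector, and adjoin it to $V$. It lies in $N_1$. Replacing $N_j$ by $N_{j+1}$ and $\alpha$ by $\varrho\alpha$ restores (S1)–(S3).

*A divided difference query at $x,y$.* If the line through $x,y$ has been queried before, repeat that answer. It satisfies the secant equation because $F$ is affine. Otherwise let $A$ be the linear part of $F$, and put

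$$E=I-K,\qquad W=E^{-1}(I-KA),\qquad h=x-y,\qquad u=h-Wh .$$

By (S1), $\|W\|\le1$. Also $Eu=K(Ah-h)$, and $h,Ah\in V$. Rotate so that $u\in X$, and adjoin $u$ to $V$.

If $u=0$, then $Ah=h$ and we return $D=I$. If $u\ne0$, then $\|h-u\|\le\|h\|$ gives $2\langle u,h\rangle\ge\|u\|^2$. We return the rank-one update of Broyden type [2]

$$Df=f+\frac{\langle u,f\rangle}{\langle u,h\rangle}(Ah-h).$$

Then $Dh=Ah$, and for $f\in Z$,

$$(I-KD)f=E\Big(f-\frac{\langle u,f\rangle}{\langle u,h\rangle}u\Big).$$

The operator in parentheses is the identity on $u^\perp$ and multiplies $u$ by a number in $[-1,1)$. Hence $\|I-KD\|\le q$. All of (S1)–(S3) now hold, except possibly $u\in N_0$.

If the pair is strong, then initially $W$ is multiplication by $a/b$, so $WN_j\subseteq N_{j+1}$. Rotations and index shifts preserve this inclusion. Each node belonged to $N_0$ before its index shift, so its image under $W$ belongs to the present $N_0$. Thus $u\in N_0$, and nothing more is needed.

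*Restarting.* If the pair is not strong, we now enlarge $Z$. Let $\beta=\operatorname{dist}(x^\star,N_0)\ge\alpha$. Let $p\in Z$ be the unit vector orthogonal to $N_0$ with $\langle p,x^\star\rangle=\beta$. Choose a copy of $\mathcal H$ orthogonal to $Z$ such that $\widetilde Z=Z\oplus\mathcal H$ has infinite codimension. Let $v\in\mathcal H$ be a unit vector proportional to $(1-a)s/a$. Define

$$\begin{aligned}\widetilde K(x,f)&=(Kx,\,(1-b)f),\\ \widetilde H(x,f)&=\Big(H\big(x-\langle p,x\rangle p\big),\ a\big(f-\langle v,f\rangle v+\langle p,x\rangle v\big)\Big),\\ \widetilde F&=\widetilde K^{-1}(I-\widetilde H),\qquad \widetilde N_j=Z\oplus\mathcal H_j .\end{aligned}$$

By Pythagoras' theorem, $\widetilde H$ is $q$-Lipschitz. Since $\widetilde H(0)=(H(0),0)$, (S1) holds. Every earlier node $x$ is orthogonal to $p$, so $\widetilde F(x,0)=(F(x),0)$. Every earlier $D$ is the identity on the new summand, and $V\subseteq Z\subseteq\widetilde N_0$. So (S3) holds.

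The second component of $\widetilde F(x,f)$ is $zf$ plus a real multiple of $zs$. By (3.1), $\widetilde F(\widetilde N_j)\subseteq\widetilde N_{j+1}$. Moreover, if $(\widetilde x,\widetilde f)$ is the zero of $\widetilde F$, then $\widetilde f$ is a multiple of $s$.

Write $\widetilde x-x^\star=d+\theta p$ with $d\perp p$. The fixed point equations for $\widetilde x$ and $x^\star$ give

$$\|d\|^2+\theta^2\le q^2\|d-\beta p\|^2=q^2(\|d\|^2+\beta^2).$$

Hence $|\theta|\le q\beta$ and $\langle p,\widetilde x\rangle\ge(1-q)\beta$. The fixed point equation for $\widetilde f$ gives $\|\widetilde f\|\ge q\langle p,\widetilde x\rangle$. By (3.1), (S2) holds with $\alpha$ replaced by $q(1-q)\alpha$.

*The output.* Rotate so that $\bar x\in N_0$, and adjoin $\bar x$ to $V$. Then $\|\bar x-x^\star\|\ge\alpha$, which is (iv). For a strong pair $\|x^\star\|=R$, since no restart occurred. Otherwise $\|x^\star\|\le\|H(0)\|/(1-q)\le R$.

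Finally, rotate so that $x^\star\in X$, and adjoin $x^\star$ to $V$. Let $P$ be the orthogonal projection onto $V$, and put

$$K_V=PK|_V,\qquad F_V=K_V^{-1}PKF|_V .$$

The inverse exists because $\|K_V-I\|\le q$. On $V$ we have $I-K_VF_V=PH$ and $K_VD-I=P(KD-I)$. Also $F_V=F$ at the nodes and at $x^\star$. Thus $K_V,F_V$ satisfy (i)–(iv). □

The next lemma deforms the affine operator so that the returned operators become true mean values of its derivative.

**Lemma 3.3.** *Let $F:X\to X$ be affine with bounded linear part $A$, and let $K$ be a bounded invertible operator with $\|KA-I\|\le q<1$. Let $\ell_1,\dots,\ell_k$, $k\ge2$, be distinct lines. Let $D_i$ be bounded linear operators such that $\|KD_i-I\|\le q$ and $D_i=A$ on the direction of $\ell_i$. Then for each $\eta>0$ there is a Lipschitz map $\Phi:X\to X$, continuously differentiable outside a finite set, such that:*

- *$\Phi=F$ on every $\ell_i$;*
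- *$\Phi'=D_i$ at all but finitely many points of $\ell_i$;*
- *$\|K\Phi'-I\|\le q+\eta$ outside the finite set.*

*Proof.* Choose a $C^1$ function $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\frac12,\infty)$, and satisfies $|t\psi'(t)|\le\eta/4$. This is possible because $\int_0^{1/2}dt/t=\infty$. Fix $w_i\in\ell_i$ and let $d_i(x)=\operatorname{dist}(x,\ell_i)$. Put $\Phi=F$ on the lines. Off the lines, put

$$r_i=d_i\sum_{j\ne i}\frac1{d_j},\qquad \Phi(x)=F(x)+\sum_i\psi(r_i(x))\,(D_i-A)(x-w_i).$$

Since $D_i-A$ vanishes on the direction of $\ell_i$,

$$\|K(D_i-A)(x-w_i)\|\le2d_i(x). \tag{3.2}$$

For $i\ne j$ we have $r_ir_j\ge1$, so at most one index satisfies $r_i\le\frac12$. For that index, $d_i=\min_jd_j$ and $\|\nabla\log r_i\|\le2/d_i$. Consequently, off the lines, $K\Phi'$ is a convex combination of $KA$ and one $KD_i$, plus an operator of norm at most $2d_i\cdot\frac\eta4\cdot\frac2{d_i}=\eta$.

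Near a point lying on $\ell_i$ and on no other line, $\Phi(x)=F(x)+(D_i-A)(x-w_i)$, so $\Phi'=D_i$ there. At the finitely many intersection points, $\Phi$ is continuous by (3.2). The bound on $\Phi'$ now shows that $\Phi$ is Lipschitz. □

**Theorem 3.4.** *Let $0<\varepsilon_0<1$, $\varepsilon_0\le\varepsilon\le2\varepsilon_0$, and $q=\kappa/(2+\kappa)$ with $\kappa$ as in (1.4). If $\dim X\ge2n+m+3$, then*

$$\operatorname{err}(n,m)\ge R\,\max\Big\{\sigma(q)^n,\ \frac{1-q}{1+q}\big(q(1-q)\big)^m\rho(q)^n\Big\}. \tag{3.3}$$

*The bound remains true if $\mathcal F$ is restricted to Lipschitz operators that are continuously differentiable outside a finite set, with the divided difference*

$$[x,y;F]=\int_0^1F'(y+t(x-y))\,dt. \tag{3.4}$$

*Proof.* Fix a method and $\theta\in(0,1)$. Put

$$c=\theta\Big(\varepsilon_0-\frac\varepsilon2\Big),\qquad \gamma=\frac1{1-c},\qquad q'=\frac{\gamma\theta\varepsilon}2,\qquad \eta=\frac{(1-\theta)\varepsilon}2 .$$

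Then $0\le\gamma-1\le q'<1$, and $q'\to q$ as $\theta\to1$.

Apply Lemma 3.2 with either of the $q'$-pairs of Lemma 3.1. Extend $K$ by the identity on $V^\perp\subset X$. Extend $F$ by $F(x+y)=F(x)+\gamma y$ for $x\in V$, $y\in V^\perp$. The linear part $A$ of $F$ then satisfies $\|KA-I\|\le q'$. Choose $\widehat x$ with $\widehat x-x^\star\in V^\perp$ and $\|\widehat x-x^\star\|=\delta$.

We assign operators to finitely many distinct lines:

- to each queried line, the operator that was returned;
- to the line through $x^\star$ and $\widehat x$, which is not contained in $V$, the operator $\gamma K^{-1}$;
- the operator $A$ to further lines, chosen so that every node lies on a line and there are at least two lines.

Lemma 3.3 applies with $q'$ and gives an operator $\Phi$, which we equip with the divided difference (3.4). All the answers given are the true answers for $\Phi$, so the method outputs $\bar x$ on $\Phi$. Moreover, $\Phi(x^\star)=0$ and $L=[x^\star,\widehat x;\Phi]=\gamma K^{-1}$. For all $x\ne y$,

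$$\|L^{-1}[x,y;\Phi]-(1-c)I\|\le(1-c)(q'+\eta)\le\frac\varepsilon2 .$$

This gives (C3) with constant $\varepsilon$, and (C2) with constant $c+\varepsilon/2\le\varepsilon_0$. So $\Phi\in\mathcal F$.

By Lemma 3.2(iv), the worst-case error of the method is at least the right side of (3.3) with $q'$ in place of $q$. Since $\rho$ and $\sigma$ are continuous, letting $\theta\to1$ proves the theorem. □

When only the centered condition is imposed, the two theorems combine as follows.

**Corollary 3.5.** *Let $X$ be infinite-dimensional, $\varepsilon_0=q\in(0,1)$ and $\varepsilon=2q$. If $m_n\ge1$ and $m_n=o(n)$, then*

$$\lim_{n\to\infty}\operatorname{err}(n,m_n)^{1/n}=\rho(q).$$

*For an arbitrary sequence $m_n\ge1$, all limit points of $\operatorname{err}(n,m_n)^{1/n}$ lie in $[\sigma(q),\rho(q)]$.*

*Proof.* Here $\kappa/(2+\kappa)=q$, so (3.3) gives the lower bounds. For the upper bounds, start (1.7) from $x_0=0$ and any $x_{-1}\ne0$. Computing $x_{n-1}$ takes $n$ nodes and one divided difference. Theorem 2.2, with $r$ large, gives $\operatorname{err}(n,1)\le C\sqrt{2n-1}\,\rho(q)^{n-1}R$ for $n\ge2$. □

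**Remark 3.6.** (a) In the proof of Lemma 3.1 we have $2\nu\ge\mu$, so $\sigma(q)\ge2q/(1+q^2)$. Hence

$$\sigma\Big(\frac\kappa{2+\kappa}\Big)\ge\frac{\kappa(2+\kappa)}{2+2\kappa+\kappa^2}\ge\frac{\kappa}{1+\kappa}.$$

For $\kappa\le1$, the middle expression is at least $\frac35\kappa$. The Secant method ($\lambda=0$) uses one new node per step. So wherever (1.4) is a contraction, no method improves its factor per evaluation by more than 40%, and the possible relative gain tends to zero with $\kappa$.

(b) As $\varepsilon_0\to1$, we have $\sigma(\kappa/(2+\kappa))\to1$. Thus, with the constant $\varepsilon_0=1$ in infinite dimension, no method guarantees an error below $R$. By Theorem 2.2, the requirement $\varepsilon_0+\varepsilon<1$ of (1.4) can be relaxed in Hilbert spaces, by changing the method, exactly to $\varepsilon_0<1$.

(c) If $L$ were known, the iteration $x\mapsto x-L^{-1}F(x)$ would have factor $q$ in the setting of Corollary 3.5. The corollary measures the cost of not knowing $L$. Expansion of (1.5) and Jacobi's imaginary transformation [15] give

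$$\rho(q)=2q-\tfrac32q^3+O(q^5)\quad(q\to0),\qquad 1-\rho(q)\sim8\exp\Big(-\frac{\pi^2}{2\sqrt{1-q^2}}\Big)\quad(q\to1).$$

So the factor doubles for small $q$. Near $q=1$, methods with $o(n)$ divided differences need, asymptotically, a number of evaluations per digit that is exponential in $(1-q^2)^{-1/2}$. By (1.6), also $\sigma(q)=2q-\frac32q^3+O(q^5)$.

(d) The operators in Theorem 3.4 depend on the method and on $n$, and the dimension must grow with $n$. We have not determined the exact optimal factor for unrestricted $m$, or for $\varepsilon<2\varepsilon_0$.

## 4. Numerical examples

We give two comparisons with [1].

**Example 4.1.** Table 1 lists the factors under the centered condition alone, computed from (1.4)–(1.6).

TABLE 1. The factor of [1], the lower bound for all methods, and the factor of method (1.7)

| $q$ | $\kappa=2q/(1-q)$ | $\sigma(q)$ | $\rho(q)$ |
|---|---|---|---|
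| 0.1 | 0.2222 | 0.1985 | 0.1985 |
| 0.2 | 0.5000 | 0.3881 | 0.3882 |
| 0.3 | 0.8571 | 0.5605 | 0.5607 |
| 1/3 | 1 | 0.6127 | 0.6132 |
| 0.5 | 2 | 0.8257 | 0.8279 |
| 0.7 | 4.6667 | 0.9633 | 0.9682 |
| 0.9 | 18 | 0.9989 | 0.9998 |

In the rows with $\kappa\le1$, the last two columns differ by less than 0.1%. There, all divided differences after the first are together worth almost nothing in the worst case.

The majorants in [1, Example 3.1] have constant terms $\varepsilon_0=\varepsilon=2/11$. These give $\kappa=2/9$ and $\kappa/(2+\kappa)=0.1$. By Theorem 3.4, no dimension-independent theorem based only on those majorants can give a factor per evaluation below $0.1985$. This holds for every deterministic method and every ball, however small.

**Example 4.2.** Discretize $x''+\beta|x|=0$, $x(0)=x(1)=0$, $\beta>0$, with step $h=1/(p+1)$. On Euclidean $\mathbb R^p$ we obtain

$$F(x)=h^{-2}Jx+\beta|x|,\qquad J=\operatorname{tridiag}(1,-2,1),\qquad x^\star=0,$$

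where $|x|$ is taken componentwise. We use $[x,y;F]=h^{-2}J+\beta\operatorname{diag}(d_i)$, with $d_i=(|x_i|-|y_i|)/(x_i-y_i)$, and $d_i=0$ if $x_i=y_i$. The least eigenvalue of $-h^{-2}J$ is $\Lambda=4h^{-2}\sin^2(\pi h/2)$.

Choose $\widehat x$ with negative components. Then $L=h^{-2}J-\beta I$, and (C2), (C3) hold with

$$\varepsilon_0=\varepsilon=\frac{2\beta}{\Lambda+\beta}.$$

These constants cannot be lowered on any ball, because $\operatorname{diag}(d_i)=\pm I$ both occur arbitrarily near $0$. With this auxiliary point, (1.4) is a contraction only for $\beta<\Lambda/3$. Theorem 2.2 gives convergence of (1.7) from every pair of distinct starting points for all $\beta<\Lambda$.
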